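\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Dimension-Free Approximate Symmetry and Relaxed Triangle Inequality for KL Divergence Between Bi-Lipschitz Normalizing Flows with Frobenius-Lipschitz Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullback-Leibler (KL) divergence between Gaussians is approximately symmetric and obeys a relaxed triangle inequality, with bounds that do not involve the dimension. We prove both properties for a nonparametric class of normalizing flows: the images of the standard Gaussian under smooth $L$-bi-Lipschitz maps whose Jacobian is $K$-Lipschitz in the Frobenius norm. These distributions need not be log-concave, and their log-densities can have unbounded Hessians. First, we show that $KL(P_2\|P_1)\le C\,KL(P_1\|P_2)$ and $KL(P_1\|P_3)\le C\,(KL(P_1\|P_2)+KL(P_2\|P_3))$, where $C$ depends only on $L$ and $K$. Second, for fixed $L$ and $K$, small KL divergence is asymptotic to twice the squared Hellinger distance, uniformly in the dimension. Hence a forward divergence $\eps$ gives a reverse divergence $\eps+o(\eps)$, and $\sqrt{KL}$ satisfies the triangle inequality up to a factor $1+o(1)$. Third, approximate symmetry and the relaxed triangle inequality both fail if the Frobenius norm is replaced by any Schatten $p$-norm with $p>2$, and they fail for bi-Lipschitz ReLU flows of bounded depth. The main tool is a dimension-free Sobolev estimate for the optimal transport map in terms of KL divergence. The theorems cover invertible residual networks, additive coupling flows and neural ODEs of any width, provided that the activations are smooth and that the depth, the spectral norms and the first two derivatives of the activations are controlled.
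\end{abstract}

\section{Introduction}

A divergence is most convenient when it can be handled like a squared distance, so that its arguments can be exchanged and two distributions can be compared through a third. For distributions $P,Q$ on $\R^n$ with densities $p,q$, the Kullback-Leibler (KL) divergence and the squared Hellinger distance are
\[
KL(P\|Q)=\int p\log\frac pq,\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2 .
\]
The quantity $H$ is a metric and $H^2\le KL$. KL divergence itself allows neither operation in general.

Gaussians are an exception. Zhang \textit{et al.} \cite{zhang} proved that $KL(\mathcal N_1\|\mathcal N_2)\le\eps$ implies $KL(\mathcal N_2\|\mathcal N_1)\le\eps+2\eps^{1.5}+O(\eps^2)$, and they found a relaxed triangle inequality. Xiao \textit{et al.} \cite{xiao} later computed the exact supremum in that inequality. For small divergences $\eps_1,\eps_2$ it is asymptotic to $(\sqrt{\eps_1}+\sqrt{\eps_2})^2$. None of these bounds depends on $n$.

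This line of research was motivated by normalizing flows \cite{flows}, which model data as the image $T_\#\gamma$ of the standard Gaussian $\gamma$ under a learned diffeomorphism $T$. The Gaussian theorems cover only affine maps $T$, and their proofs use the closed form of the divergence. To apply them to anomaly detection, Zhang \textit{et al.} approximate the latent distributions by Gaussians, on the evidence of normality tests. This leads to the following research problems.
\begin{enumerate}
\item For nonlinear flows, does forward KL divergence control reverse KL divergence independently of the dimension?
\item Is there a dimension-free relaxed triangle inequality for nonlinear flows? Are the leading terms for small divergences the same as for Gaussians?
\item How much regularity of the flow do these properties require?
\end{enumerate}

We answer these questions for the following class. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

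\begin{definition}\label{def:flow}
An \emph{$(L,K)$-flow} is a $C^\infty$ diffeomorphism $T$ of $\R^n$ such that, for all $x,y$,
\begin{equation}\label{eq:flow}
\|DT(x)\|\le L,\qquad \|DT(x)^{-1}\|\le L,\qquad \|DT(x)-DT(y)\|_F\le K|x-y| .
\end{equation}
We let $\cP_n(L,K)$ be the set of distributions $T_\#\gamma$ with $T$ an $(L,K)$-flow. We let $\cA_n(L,K)$ be the set of their images under arbitrary invertible affine maps.
\end{definition}

Every nondegenerate Gaussian belongs to $\cA_n(1,0)$. The last condition in \eqref{eq:flow} is natural for neural networks, because a coordinatewise activation with bounded second derivative satisfies it with a constant independent of the width (Section~\ref{sec:app}). The definition gives no pointwise control of the curvature of the density. For example, the coupling layer $T(z_1,z_2)=(z_1-\sin z_2,z_2)$ produces the negative log-density $\frac12(x_1+\sin x_2)^2+\frac12x_2^2$ up to a constant, and its Hessian is unbounded both above and below.

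\textbf{Contributions.} Fix $L$ and $K$. All of the following bounds are uniform in $n$.
\begin{enumerate}
\item On $\cP_n(L,K)$, forward and reverse KL divergences are comparable, whether they are small or large (Theorem~\ref{thm:sym}).
\item On $\cP_n(L,K)$, KL divergence satisfies the triangle inequality up to a constant factor (Theorem~\ref{thm:tri}). It also bounds the variance of the log-likelihood ratio (Theorem~\ref{thm:var}).
\item On $\cA_n(L,K)$, we have $KL=(2+o(1))H^2$ as $H\to0$ (Theorem~\ref{thm:small}). The optimal Gaussian leading terms $\eps$ and $(\sqrt{\eps_1}+\sqrt{\eps_2})^2$ therefore hold on the whole class (Corollary~\ref{cor:chain}).
\item The Frobenius norm in \eqref{eq:flow} cannot be replaced by any weaker Schatten norm, and smooth activations cannot be replaced by ReLU (Theorem~\ref{thm:counter}).
\end{enumerate}

Section~\ref{sec:lem} collects notation and tools. Sections~\ref{sec:sym} and~\ref{sec:tri} prove approximate symmetry and the relaxed triangle inequality. Section~\ref{sec:small} treats small divergences and Section~\ref{sec:counter} gives the counterexamples. Applications, related work and conclusions follow in Sections~\ref{sec:app}--\ref{sec:conc}.

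\section{Lemmas and Notations}\label{sec:lem}

The letter $C$ denotes a constant that depends only on $L$ and $K$ and is bounded by a polynomial in them. Its value may change from line to line. A flow is \emph{controlled} if its two parameters are at most $C$. A distribution is \emph{controlled} if it is the image of $\gamma$ under a controlled flow.

By the chain rule, the inverse of an $(L,K)$-flow is an $(L,L^3K)$-flow, and a composition $T_2\circ T_1$ has parameters
\begin{equation}\label{eq:comp}
(L_2L_1,\ K_2L_1^2+L_2K_1).
\end{equation}
If $P=T_\#\gamma$, then working \emph{in the coordinates of $P$} means applying $T^{-1}$ to all distributions under discussion. This turns $P$ into $\gamma$, keeps the other distributions controlled, and preserves $KL$ and $H$. It changes the quadratic Wasserstein distance $W_2$ by a factor of at most $C$.

Let $\mu$ be controlled, let $S$ be the inverse of its flow, and let $m=e^{-V}$ be its density. Then $V=\frac12|S|^2-\log|\det DS|+\text{const}$. For $h\in\R^n$ put
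\[
\Gamma_h=(DS)^{-1}\partial_hDS,\qquad\text{so that}\qquad \|\Gamma_h\|_F\le\kappa|h|\quad\text{with }\kappa\le C .
\]
For a smooth vector field $v$, differentiation and the symmetry of second derivatives give
\begin{gather}
\langle\nabla V,v\rangle=\langle S,DS\,v\rangle-\Tr\Gamma_v,\qquad D(DS\,v)=DS\,(Dv+\Gamma_v),\label{eq:gradV}\\
-\frac{\dv(mv)}m=\langle S,DS\,v\rangle-\Tr\big((DS)^{-1}D(DS\,v)\big).\label{eq:div}
\end{gather}
In particular $\nabla V$ grows at most linearly, and KL divergences between controlled distributions are finite.

We use standard facts of Gaussian analysis \cite{bogachev}. Write $\|g\|_2^2=\E|g|^2$ and $\|g\|_{1,2}^2=\|g\|_2^2+\|Dg\|_2^2$, where matrices carry the Frobenius norm. A scalar or vector function $g\in L^2(\gamma)$ has a Hermite expansion $g=\sum_{j\ge0}g_j$, and $\|Dg\|_2^2=\sum_j j\|g_j\|_2^2$. The Ornstein-Uhlenbeck semigroup is
\[
U_tg(x)=\E\, g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big)=\sum_je^{-tj}g_j(x),\qquad \xi\sim\gamma .
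\]
The Gaussian divergence $\delta(v)=\langle x,v\rangle-\dv v$ has mean zero for compactly supported $v$. It raises Hermite degree by one and satisfies $\|\delta(v)\|_2\le\|v\|_{1,2}$.

We also need three published results on optimal transport.

\begin{proposition}\label{prop:ot}
Let $\mu$ have a smooth positive density $e^{-V}$ on $\R^n$ and a finite second moment. Let $a$ be the Brenier map from $\mu$ to $\gamma$, that is, the gradient of a convex function which induces the unique $W_2$-optimal coupling \cite{villani}.
\begin{enumerate}
\item[(a)] The map $a$ is a smooth diffeomorphism of $\R^n$ \cite{cf}.
\item[(b)] If $D^2V\preceq s^{-1}I$, then $Da\preceq s^{-1/2}I$ (Caffarelli \cite{caff}; see \cite[Section 6]{kol} for this form).
\item[(c)] If $\mu_s\to\mu$ in $W_2$, then the optimal couplings of $\mu_s$ and $\gamma$ converge weakly to that of $\mu$ and $\gamma$ \cite[Theorem 5.20]{villani}.
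\end{enumerate}
\end{proposition}

The function $x-\log x$ drives the analysis in \cite{zhang}. We use its matrix form
\[
c(M)=\Tr(M-I)-\log\det M\qquad(\det M>0),
\]
where $M$ need not be symmetric. For scalars, $c(\lambda)=\lambda-1-\log\lambda\ge0$. The next three lemmas are elementary or standard, and we prove them in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:c}
\begin{enumerate}
\item[(a)] The function $c$ is invariant under conjugation, and $c(MN)=c(M)+c(N)+\Tr((M-I)(N-I))$.
\item[(b)] If $\|M^{-1}\|\le\rho$ with $\rho\ge1$, then $|c(M)|\le\frac\rho2\|M-I\|_F^2$.
\item[(c)] For $\lambda>0$, we have $(\lambda-1)^2\le2\max(1,\lambda)^2c(1/\lambda)$ and $c(\lambda)\le c(1/\lambda)+(\lambda-1)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $\Theta=\id+u$ be an orientation-preserving smooth diffeomorphism of $\R^n$. Then
\begin{equation}\label{eq:llr}
\log\frac{d\Theta_\#\gamma}{d\gamma}\circ\Theta=\delta(u)+\tfrac12|u|^2+c(D\Theta).
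\end{equation}
If $u\in L^2(\gamma)$ and the negative part of $\dv u$ is $\gamma$-integrable, then $\dv u$ is $\gamma$-integrable and
\begin{equation}\label{eq:ent}
KL(\Theta_\#\gamma\|\gamma)=\E_\gamma\big[\tfrac12|u|^2+c(D\Theta)\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ls}
Let $\mu$ have a density and be the image of a standard Gaussian under an $\ell$-Lipschitz map. Let $Z$ be locally Lipschitz with $\E_\mu[Z^2+|\nabla Z|^2]\le\eps<\eta^2$. Then
\[
\E_\mu\big[Z^2\mathbf 1_{|Z|>\eta}\big]\le\frac{(2\ell^2+1)\,\eps}{\log(\eta^2/\eps)} .
\]
\end{lemma}

Table~\ref{tab} lists the recurring notation.

\begin{table}[ht]
\caption{Notations.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
$\gamma$ & the standard Gaussian distribution\\
$a$, $A=Da$ & a Brenier map onto $\gamma$ and its positive definite Jacobian\\
$\lambda_1,\dots,\lambda_n$ & the eigenvalues of $A$\\
$c(M)$ & $\Tr(M-I)-\log\det M$\\
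$e_\Theta(x)$ & $|\Theta(x)-x|^2+\|D\Theta(x)-I\|_F^2+|c(D\Theta(x))|$\\
$\delta$, $U_t$ & the Gaussian divergence and the Ornstein-Uhlenbeck semigroup\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds of Forward and Reverse KL Divergence Between Flows}\label{sec:sym}

\begin{theorem}\label{thm:sym}
There is a constant $C$, bounded by a polynomial in $L$ and $K$, such that for every $n$ and all $P,Q\in\cP_n(L,K)$,
\[
C^{-1}KL(P\|Q)\le KL(Q\|P)\le C\,KL(P\|Q).
\]
\end{theorem}

\noindent\textbf{Overview of proof of Theorem~\ref{thm:sym}.}
The flows of $P$ and $Q$ can be far apart even when $P=Q$, since many nonlinear maps preserve $\gamma$. We therefore construct a different map from $P$ to $Q$, which is close to the identity.
\begin{enumerate}
\item \textit{Writing the Hessian as a divergence.} The Hessian of the negative log-density is a bounded matrix plus the weighted divergence of a bounded tensor (Lemma~\ref{lem:hess}).
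\item \textit{Estimating the Brenier map.} By \eqref{eq:ent}, KL divergence charges a large eigenvalue $\lambda$ of $A$ only about $\log\lambda$. We show that for flows it nevertheless controls $\E\|A-I\|_F^2$ (Lemma~\ref{lem:key}). This is the main step.
\item \textit{Changing coordinates.} The cost $e_\Theta$ in Table~\ref{tab} changes by a bounded factor when $\Theta$ is conjugated by a controlled flow (Lemma~\ref{lem:map}). We build the map in the coordinates of $Q$ and apply \eqref{eq:ent} in the coordinates of $P$.
\end{enumerate}

We add a little Gaussian noise in the first step, so that later integrations by parts can be justified.

\begin{lemma}\label{lem:hess}
Let $\mu$ be controlled, let $s>0$, and let $m_s=e^{-V_s}$ be the density of $\mu_s=\mu*\mathcal N(0,sI)$. Then $D^2V_s\preceq s^{-1}I$. Moreover, there are constants $\beta,\kappa\le C$ and smooth vector fields $\bar\Gamma_{ij}=\bar\Gamma_{ji}$ such that
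\begin{equation}\label{eq:hess}
m_sD^2V_s\preceq\beta m_sI-\big(\dv(m_s\bar\Gamma_{ij})\big)_{i,j},\qquad
\sum_j\Big|\sum_ih_i\bar\Gamma_{ij}\Big|^2\le\kappa^2|h|^2\quad(h\in\R^n).
\end{equation}
\end{lemma}

\begin{proof}
The function $m_s(x)e^{|x|^2/(2s)}$ is a Laplace transform of a positive measure. It is therefore log-convex, which is the first claim.

Let $\Gamma_{ij}=(DS)^{-1}\partial_i\partial_jS$, which is the $j$-th column of $\Gamma_{e_i}$. Differentiating $V$ twice gives
\[
\partial_i\partial_jV=B_{ij}+\langle S,\partial_i\partial_jS\rangle-\Tr\big((DS)^{-1}D\partial_i\partial_jS\big),\qquad
B_{ij}=\langle\partial_iS,\partial_jS\rangle+\Tr(\Gamma_{e_i}\Gamma_{e_j}).
\]
We have $B\preceq\beta I$ with $\beta=\sup\|DS\|^2+\kappa^2$. By \eqref{eq:div}, the two remaining terms add up to $-\dv(m\Gamma_{ij})/m$. Hence
\[
-D^2m+\frac{\nabla m\otimes\nabla m}m=mD^2V=mB-\big(\dv(m\Gamma_{ij})\big)_{i,j}.
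\]
The functions $m$, $\nabla m$, $\nabla m\otimes\nabla m/m$, $mB$ and $m\Gamma_{ij}$ are integrable. So this is an identity of tempered distributions, and we may convolve it with the density $k_s$ of $\mathcal N(0,sI)$. The Cauchy-Schwarz inequality gives
\[
\frac{\nabla m_s\otimes\nabla m_s}{m_s}\preceq\frac{\nabla m\otimes\nabla m}m*k_s .
\]
This proves the first part of \eqref{eq:hess} with $\bar\Gamma_{ij}=((m\Gamma_{ij})*k_s)/m_s$. The second part holds because $\bar\Gamma$ is an average of values of $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\mu$ be controlled, let $\eps=KL(\mu\|\gamma)$, and let $a$ be the Brenier map from $\mu$ to $\gamma$.
\begin{enumerate}
\item[(a)] $\E_\mu e_a\le C\eps$.
\item[(b)] For each $\eta>0$ there are $C_\eta,\eps_\eta>0$, depending only on $L,K,\eta$, such that $0<\eps\le\eps_\eta$ implies
\[
\E_\mu\sum_i(\lambda_i-1-\eta)_+^2\le\frac{C_\eta\,\eps}{\log(1/\eps)} .
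\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\eps=0$ then $a=\id$, so assume $\eps>0$. Lemma~\ref{lem:ent}, applied to $a^{-1}$, shows that $\E_\mu\Tr A^{-1}<\infty$ and
\begin{equation}\label{eq:tal}
KL(\mu\|\gamma)=\E_\mu\Big[\tfrac12|a(x)-x|^2+\sum_ic(1/\lambda_i)\Big].
\end{equation}
The same statements hold for $\mu_s$ and its Brenier map. Convolution does not decrease differential entropy, so $KL(\mu_s\|\gamma)\le\eps+ns/2\le2\eps$ for small $s\le1$. In Steps 1--4 we fix such an $s$. There the symbols $\E,V,a,A,\lambda_i$ refer to $\mu_s$. By Proposition~\ref{prop:ot}(b), $A$ is bounded.

\textbf{Step 1: an integral inequality.}
Put $\mathcal Lh=\Tr(A^{-1}D^2h)-\langle a,\nabla h\rangle$. Let $g$ be compactly supported and $C^1$. The identity $\E_\gamma\delta\big((g\nabla h)\circ a^{-1}\big)=0$ reads
\[
\E[g\,\mathcal Lh]=-\E\langle A^{-1}\nabla g,\nabla h\rangle .
\]
Differentiating the Monge-Amp\`ere equation $V=\frac12|a|^2-\log\det A+\text{const}$ twice gives
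\[
\partial_i\partial_jV=(A^2)_{ij}-\mathcal LA_{ij}+\Tr(A^{-1}\partial_iA\,A^{-1}\partial_jA).
\]
The last term is a positive semidefinite matrix in $(i,j)$. Let $G$ be a compactly supported $C^1$ field of positive semidefinite matrices. We bound $\E\Tr(GD^2V)$ from below by the last two displays, and from above by \eqref{eq:hess}. The result is
\begin{equation}\label{eq:weak}
\E\Big[\Tr(GA^2)+\sum_{i,j}\langle A^{-1}\nabla G_{ij},\nabla A_{ij}\rangle\Big]
\le\E\Big[\beta\Tr G+\sum_{i,j}\langle\nabla G_{ij},\bar\Gamma_{ij}\rangle\Big].
\end{equation}

Take $G=\zeta^2\psi(A)$, where $\psi(\lambda)=(\lambda-1)_+^3$ and $0\le\zeta\le1$ is a smooth cutoff. Both integrands are invariant under an orthogonal change of basis. So at each point we may compute in an eigenbasis of $A$. The tensor $a_{ijl}=\partial_lA_{ij}$ is symmetric in all three indices. In this basis,
\[
\partial_l\psi(A)_{ij}=\psi_{ij}a_{ijl},\qquad \psi_{ij}=\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}\ge0,
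\]
with $\psi_{ij}=\psi'(\lambda_i)$ when $\lambda_i=\lambda_j$ \cite[Theorem V.3.3]{bhatia}. Define
\[
\Phi=\sum_{i,j,l}\frac{\psi_{ij}\,a_{ijl}^2}{\lambda_l}.
\]
Writing $\bar\Gamma_{ij}^l$ for the components of $\bar\Gamma_{ij}$, we obtain from \eqref{eq:weak}
\begin{align}
\E\,\zeta^2\Big[\sum_i\lambda_i^2\psi(\lambda_i)+\Phi\Big]
\le{}&\E\,\zeta^2\Big[\beta\sum_i\psi(\lambda_i)+\sum_{i,j,l}\psi_{ij}a_{ijl}\bar\Gamma_{ij}^l\Big]\nonumber\\
&+2\,\E\,\zeta\sum_{i,l}\psi(\lambda_i)\,\partial_l\zeta\,\Big(\bar\Gamma_{ii}^l-\frac{a_{iil}}{\lambda_l}\Big).\label{eq:tested}
\end{align}

\textbf{Step 2: absorbing the third derivatives.}
For all $i,j,l$,
\[
\frac{\psi_{ij}}{\min(\lambda_i,\lambda_j)}\le\frac{\psi_{ij}}{\lambda_l}+\frac{\psi_{il}}{\lambda_j}+\frac{\psi_{jl}}{\lambda_i}.
\]
To see this, suppose $\lambda_j\le\lambda_i$. If $\lambda_l\le\lambda_j$, the first term on the right is enough. Otherwise $\psi_{il}\ge\psi_{ij}$ by convexity of $\psi$, and the second term is enough. Multiplying by $a_{ijl}^2$ and summing, the symmetry of $a_{ijl}$ gives
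\begin{equation}\label{eq:three}
\sum_{i,j,l}\frac{\psi_{ij}\,a_{ijl}^2}{\min(\lambda_i,\lambda_j)}\le3\Phi .
\end{equation}
Convexity also gives $\psi_{ij}\min(\lambda_i,\lambda_j)\le\lambda_i\psi'(\lambda_i)+\lambda_j\psi'(\lambda_j)$. By \eqref{eq:hess}, $\sum_{j,l}(\bar\Gamma_{ij}^l)^2\le\kappa^2$ for each $i$. Using $xy\le x^2/12+3y^2$, we conclude that
\[
\sum_{i,j,l}\psi_{ij}a_{ijl}\bar\Gamma_{ij}^l
\le\frac\Phi4+3\sum_{i,j,l}\psi_{ij}\min(\lambda_i,\lambda_j)(\bar\Gamma_{ij}^l)^2
\le\frac\Phi4+6\kappa^2\sum_i\lambda_i\psi'(\lambda_i).
\]

For the last line of \eqref{eq:tested} we use
\[
2\zeta\sum_{i,l}\psi(\lambda_i)\frac{|\partial_l\zeta|\,|a_{iil}|}{\lambda_l}
\le\frac{\zeta^2\Phi}4+4\langle A^{-1}\nabla\zeta,\nabla\zeta\rangle\sum_{\lambda_i>1}\frac{\psi(\lambda_i)^2}{\psi'(\lambda_i)} .
\]
The fields $A$ and $\bar\Gamma$ are bounded, and $\E\Tr A^{-1}<\infty$. So that line is at most $\E\,\zeta^2\Phi/4+o(1)$ when $\zeta\uparrow1$ and $\sup|\nabla\zeta|\to0$, with $n$ and $s$ fixed. Move the two terms $\E\,\zeta^2\Phi/4$ to the left and pass to this limit. With $b=\beta+18\kappa^2$, we get
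\begin{equation}\label{eq:main}
\E\Big[\sum_i\lambda_i^2(\lambda_i-1)_+^3+\frac\Phi2\Big]\le b\,\E\sum_i\lambda_i(\lambda_i-1)_+^2 .
\end{equation}

\textbf{Step 3: bounding the large eigenvalues.}
Let $\Lambda=1+\sqrt{2b}$. For $\lambda>\Lambda$ we have $\lambda^2(\lambda-1)^3\ge2b\lambda(\lambda-1)^2$. The right side of \eqref{eq:main} is finite, so we may subtract the terms with $\lambda_i>\Lambda$. This gives
\[
\E\Big[b\sum_{\lambda_i>\Lambda}\lambda_i(\lambda_i-1)^2+\frac\Phi2\Big]\le b\Lambda\,\E\sum_{\lambda_i\le\Lambda}(\lambda_i-1)^2 .
\]
By Lemma~\ref{lem:c}(c) and \eqref{eq:tal}, the last expectation is at most $4\Lambda^2\eps$. Therefore
\begin{equation}\label{eq:hs}
\E\|A-I\|_F^2+\E\,\Phi\le C\eps .
\end{equation}

\textbf{Step 4: the logarithmic gain.}
Let $\chi(\lambda)=(\lambda-1)_+^2/\lambda$ and $Z=\|\chi(A)\|_F$. Then $Z$ is locally Lipschitz and $Z\le\|A-I\|_F$. We have $\partial_l(Z^2)=2\sum_i\chi(\lambda_i)\chi'(\lambda_i)a_{iil}$ and $\chi'(\lambda)^2\le\frac43\psi'(\lambda)/\lambda$. The Cauchy-Schwarz inequality and \eqref{eq:three} give, almost everywhere,
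\[
|\nabla Z|^2\le\sum_{i,l}\chi'(\lambda_i)^2a_{iil}^2\le4\Phi .
\]
Thus $\E[Z^2+|\nabla Z|^2]\le C\eps$. If $\lambda_i>1+\eta$, then $\lambda_i-1\le(1+1/\eta)\chi(\lambda_i)$ and $Z>\chi(1+\eta)$. The measure $\mu_s$ is a $C$-Lipschitz image of the standard Gaussian on $\R^{2n}$. So for small $\eps$, Lemma~\ref{lem:ls} yields
\begin{equation}\label{eq:gain}
\E\sum_i(\lambda_i-1-\eta)_+^2\le(1+1/\eta)^2\,\E\big[Z^2\mathbf 1_{Z>\chi(1+\eta)}\big]\le\frac{C_\eta\,\eps}{\log(1/\eps)} .
\end{equation}

\textbf{Step 5: removing the noise.}
Now write $a_s$ for the Brenier map of $\mu_s$ and $a$ for that of $\mu$, and let $s\to0$. The densities $m_s$ converge locally uniformly to $m>0$. Since $a$ is continuous, Proposition~\ref{prop:ot}(c) gives $\E_{\mu_s}\min(1,|a_s-a|)\to0$. Hence $a_s\to a$ locally in measure. By \eqref{eq:tal} and \eqref{eq:hs}, both $a_s$ and $Da_s$ are locally bounded in $L^2$. It follows that $Da_s\to Da$ weakly in $L^2$ on every ball.

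The functions $\|A-I\|_F^2$ and $\sum_i(\lambda_i-1-\eta)_+^2$ are nonnegative and convex in $A$. By weak lower semicontinuity, their bounds in \eqref{eq:hs} and \eqref{eq:gain} pass to $\mu$. This proves (b). The other two terms of $e_a$ are bounded by \eqref{eq:tal} and the second inequality in Lemma~\ref{lem:c}(c), which proves (a).
\end{proof}

\begin{lemma}\label{lem:map}
For controlled $P$ and $Q$ there is an orientation-preserving smooth diffeomorphism $\Theta$ with $\Theta_\#P=Q$ and $\E_Pe_\Theta\le C\,KL(P\|Q)$.
\end{lemma}

\begin{proof}
Write $Q=T_\#\gamma$ and $\mu=(T^{-1})_\#P$, so that $KL(\mu\|\gamma)=KL(P\|Q)$. Let $a$ be the Brenier map from $\mu$ to $\gamma$ and let $\Theta=T\circ a\circ T^{-1}$. By Lemma~\ref{lem:key}(a), it suffices to show that $e_\Theta(T(x))\le Ce_a(x)$.

Clearly $|\Theta(T(x))-T(x)|\le C|a(x)-x|$. Put $J=DT(x)$ and $I+\Delta=J^{-1}DT(a(x))$. Then $\det(I+\Delta)>0$, $\|(I+\Delta)^{\pm1}\|\le C$ and $\|\Delta\|_F\le C|a(x)-x|$. Since $D\Theta(T(x))=J(I+\Delta)AJ^{-1}$, Lemma~\ref{lem:c}(a) gives
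\begin{align*}
D\Theta(T(x))-I&=J\big[(I+\Delta)(A-I)+\Delta\big]J^{-1},\\
c\big(D\Theta(T(x))\big)&=c(I+\Delta)+c(A)+\Tr\big(\Delta(A-I)\big).
\end{align*}
The claim now follows from Lemma~\ref{lem:c}(b) and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:sym}]
Work in the coordinates of $P$, so that $P=\gamma$. Take $\Theta$ from Lemma~\ref{lem:map}. Lemma~\ref{lem:ent} gives
\[
KL(Q\|P)\le\E_\gamma e_\Theta\le C\,KL(P\|Q).
\]
Exchanging $P$ and $Q$ gives the other inequality.
\end{proof}

\begin{remark}
A bound on $L$ is needed. For unrestricted Gaussians, the exact supremum of reverse KL divergence in \cite{zhang} grows exponentially with the forward divergence. Section~\ref{sec:small} shows that arbitrary affine factors can still be allowed when the divergence is small.
\end{remark}

\section{Relaxed Triangle Inequality}\label{sec:tri}

\begin{theorem}\label{thm:tri}
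There is a constant $C$, bounded by a polynomial in $L$ and $K$, such that for every $n$ and all $P_1,P_2,P_3\in\cP_n(L,K)$,
\[
KL(P_1\|P_3)\le C\big(KL(P_1\|P_2)+KL(P_2\|P_3)\big).
\]
\end{theorem}

\noindent\textbf{Overview of proof of Theorem~\ref{thm:tri}.}
We transport $P_3$ to $P_2$ and then to $P_1$. As in the Gaussian case, the only interaction between the two steps in the Jacobian term is a trace of a product. The Frobenius estimate of Lemma~\ref{lem:key} controls this trace.

\begin{proof}
Work in the coordinates of $P_3$. Lemma~\ref{lem:map} provides a map $\Theta_1$ from $\gamma$ to $P_2$ and a map $\Theta_2$ from $P_2$ to $P_1$. Let $\Theta=\Theta_2\circ\Theta_1$, $M_1=D\Theta_1(x)$ and $M_2=D\Theta_2(\Theta_1(x))$. Both matrices are square integrable under $\gamma$. Hence $\Tr D\Theta=\Tr(M_2M_1)$ is integrable and Lemma~\ref{lem:ent} applies. By Lemma~\ref{lem:c}(a),
\[
c(M_2M_1)\le c(M_1)+c(M_2)+\tfrac12\|M_1-I\|_F^2+\tfrac12\|M_2-I\|_F^2 .
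\]
Therefore $\frac12|\Theta(x)-x|^2+c(D\Theta(x))\le e_{\Theta_1}(x)+e_{\Theta_2}(\Theta_1(x))$. Taking expectations gives
\[
KL(P_1\|P_3)\le C\big(KL(P_3\|P_2)+KL(P_2\|P_1)\big).
\]
Theorem~\ref{thm:sym} allows us to reverse both divergences on the right.
\end{proof}

\section{Sharp Bounds for Small KL Divergence}\label{sec:small}

We now show that the loss in Theorem~\ref{thm:sym}, and the loss in the triangle inequality for $\sqrt{KL}$, disappear as the divergences tend to zero. We begin with a second moment bound that holds for divergences of any size.

\subsection{Variance of the Log-Likelihood Ratio}

\begin{theorem}\label{thm:var}
There is a constant $C$, bounded by a polynomial in $L$ and $K$, such that for every $n$ and all $P,Q\in\cP_n(L,K)$,
\[
\Var_P\Big(\log\frac pq\Big)\le C\,KL(P\|Q),\qquad \frac{KL(P\|Q)}{1+KL(P\|Q)}\le C\,H^2(P,Q).
\]
\end{theorem}

The proof rests on the following lemma. Its coefficients equal to $1$ will matter in the next subsection.

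\begin{lemma}\label{lem:var}
Let $Q$ be controlled, let $f=\log(d\gamma/dQ)$, and let $A$ be the Jacobian of the Brenier map $a$ from $Q$ to $\gamma$. Put
\[
\sigma^2=\Var_\gamma f,\qquad \tau^2=\sum_{j\ge1}\frac{\|f_j\|_2^2}j,\qquad
N=\|A-I\|_{L^2(Q)}+C\|(A-2I)_+\|_{L^2(Q)}+C\,W_2(Q,\gamma).
\]
For a suitable $C$, we have $\sigma^2\le N(\sigma+C\tau)$.
\end{lemma}

\begin{proof}
Let $S$ be the inverse of the flow of $Q$. Let $X\sim Q$ and $Y=a(X)$. Both $Y$ and $S(X)$ have law $\gamma$. Take a smooth compactly supported vector field $v$, and put $\omega=DS\,v$ and $M=(Dv+\Gamma_v)(Y)$. By \eqref{eq:gradV} and $\E_\gamma\delta(v)=0$,
\[
\E_\gamma\langle\nabla f,v\rangle=\E\big[\langle S(Y),\omega(Y)\rangle-\Tr M\big].
\]
We also have $D\omega(Y)=DS(Y)M$. Gaussian integration by parts in the variable $S(X)$ gives
\[
\E\langle S(X),\omega(Y)\rangle=\E\Tr\big(DS(Y)\,M\,A(X)\,DS(X)^{-1}\big).
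\]
Set $\Delta=DS(X)^{-1}DS(Y)-I$ and $A=A(X)$. Combining the two identities, we get
\begin{equation}\label{eq:stein}
\E_\gamma\langle\nabla f,v\rangle=\E\langle S(Y)-S(X),\omega(Y)\rangle+\E\Tr\big(M(A-I+A\Delta)\big).
\end{equation}
Here $\|\Delta\|\le C$ and $\|\Delta\|_F\le C|X-Y|$. Splitting $A$ at the eigenvalue $2$ shows that
\[
\|A\Delta\|_F\le C|X-Y|+C\|(A-2I)_+\|_F .
\]
Since $\E|X-Y|^2=W_2(Q,\gamma)^2$, identity \eqref{eq:stein} implies
\[
\E_\gamma\langle\nabla f,v\rangle\le N\big(\|Dv\|_2+C\|v\|_2\big).
\]
As $\nabla f\in L^2(\gamma)$, this extends by density to all $v$ with $\|v\|_{1,2}<\infty$. Choose $v=\sum_{j\ge1}\nabla f_j/j$. The left side is then $\sigma^2$, while $\|v\|_2=\tau$ and $\|Dv\|_2^2=\sigma^2-\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Work in the coordinates of $P$ and write $k=KL(P\|Q)=\E_Pf$. Lemma~\ref{lem:key}(a) and Theorem~\ref{thm:sym} give $N^2\le Ck$. Since $\tau\le\sigma$, Lemma~\ref{lem:var} gives $\sigma^2\le Ck$.

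There is an absolute constant $C_0$ with $e^{-y}-1+y\le C_0(1+y_+)(1-e^{-y/2})^2$ for all real $y$. For $y>t>0$ we also have $e^{-y}-1+y\le y^2/t$. Hence
\[
k=\E_P[e^{-f}-1+f]\le C_0(1+t)H^2(P,Q)+\frac{Ck+k^2}t .
\]
The choice $t=2(C+k)$ proves the second inequality.
\end{proof}

\subsection{Equivalence with Squared Hellinger Distance}

\begin{theorem}\label{thm:small}
For all $L,K$ and $\theta>0$ there is $h_0>0$ with the following property. For every $n$ and all $P,Q\in\cA_n(L,K)$ with $H(P,Q)\le h_0$,
\[
(2-\theta)H^2(P,Q)\le KL(P\|Q)\le(2+\theta)H^2(P,Q).
\]
\end{theorem}

\noindent\textbf{Overview of proof of Theorem~\ref{thm:small}.}
The integrands of $KL$ and $2H^2$ agree to second order where $p/q$ is near $1$. We must show that the remaining region contributes a negligible part of the divergence.
\begin{enumerate}
\item \textit{Reducing to a tail bound.} We express this requirement as a transitive property of pairs of distributions.
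\item \textit{Removing the smooth part of the difference.} We replace $P$ by a nearby flow distribution $P'$ whose Wasserstein distance to $Q$ is of smaller order than $\sqrt{KL}$.
\item \textit{Treating the oscillating remainder.} For the pair $(P',Q)$, Lemma~\ref{lem:var} gives the variance bound with constant $2+o(1)$ in both directions. This forces the tail bound.
\end{enumerate}

\begin{proof}
Appendix~\ref{app:aff} shows that if $H(P,Q)\le1/2$, a common affine map makes both distributions controlled. So consider any sequence of pairs $P\ne Q$ of controlled distributions, in arbitrary dimensions, with $H(P,Q)\to0$. We suppress the index of the sequence. By Theorem~\ref{thm:var}, $\eps=KL(P\|Q)\to0$. It suffices to prove $KL(P\|Q)=2H^2(P,Q)+o(\eps)$.

\textbf{Step 1: flat pairs.}
Let $(P_1,P_2)$ be a sequence of controlled pairs with $KL(P_1\|P_2)=O(\eps)$, and let $f=\log(p_1/p_2)$. Theorems~\ref{thm:sym} and~\ref{thm:var} give
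\begin{equation}\label{eq:second}
\int(p_1+p_2)f^2=O(\eps).
\end{equation}
Call the pair \emph{flat} if, in addition, $(P_1+P_2)(|f|>\eta)=o(\eps)$ for every fixed $\eta>0$. It is enough to check this under $P_2$. Indeed, for every $M>0$, \eqref{eq:second} gives
\[
P_1(|f|>\eta)\le e^MP_2(|f|>\eta)+O(\eps)/M^2 .
\]

Flatness is transitive. Suppose $(P_1,P_2)$ and $(P_2,P_3)$ are flat, with log-likelihood ratios $f$ and $f'$. Then $KL(P_1\|P_3)=O(\eps)$ by Theorem~\ref{thm:tri}, and
\[
P_3(|f+f'|>2\eta)\le P_3(|f'|>\eta)+e^\eta P_2(|f|>\eta)=o(\eps).
\]

Flatness of $(P,Q)$ implies the theorem. With $f=\log(p/q)$,
\[
KL(P\|Q)-2H^2(P,Q)=\int p\,\big[e^{-f}-1+f-2(1-e^{-f/2})^2\big].
\]
By Taylor's formula and \eqref{eq:second}, the region $|f|\le\eta\le1$ contributes at most $\eta\,O(\eps)$ in absolute value. Elsewhere the integrand has absolute value at most $3(p+q)+p|f|$. That region contributes $o(\eps)$, by flatness, \eqref{eq:second} and the Cauchy-Schwarz inequality. Now let $\eta\to0$.

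\textbf{Step 2: there is a controlled $P'$ such that $(P,P')$ is flat and $W_2(P',Q)^2=o(\eps)$.}
Work in the coordinates of $P$. By Lemma~\ref{lem:map}, $Q=(\id+u)_\#\gamma$ with $\|u\|_{1,2}^2=O(\eps)$. Let $t=(\log(1/\eps))^{-1/2}$. Let $\bar u(x)$ be the projection of $u(x)$ onto the centered ball of radius $t$, and put $w=U_t\bar u$. Then $|w|\le t$ and $\|w\|_{1,2}\le\|\bar u\|_{1,2}\le\|u\|_{1,2}$.

Write $\bar u_x=\bar u(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$. Differentiating the Gaussian kernel gives
\[
\partial_iw(x)=\frac{\E[\bar u_x\xi_i]}{\sqrt{e^{2t}-1}},\qquad
\partial_i\partial_jw(x)=\frac{\E[\bar u_x(\xi_i\xi_j-\mathbf 1_{i=j})]}{e^{2t}-1}.
\]
By Bessel's inequality, $\|Dw\|_F^2\le t/2$ and $\sum_{i,j}|\partial_i\partial_jw|^2\le1/2$ everywhere. So $\id+w$ is a $(2,1)$-flow once $t\le1/2$. Let $P'=(\id+w)_\#\gamma$. Lemmas~\ref{lem:c}(b) and~\ref{lem:ent} give $KL(P'\|P)=O(\eps)$. By Theorems~\ref{thm:sym} and~\ref{thm:tri}, all KL divergences among $P,P',Q$ are $O(\eps)$.

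By \eqref{eq:llr}, the law of $\log(p'/p)$ under $P'$ is the law under $\gamma$ of $\delta(w)$ plus a term that is uniformly $O(t)$. Hermite expansion gives
\[
\|\delta(w)\|_{1,2}^2\le\sum_j(j+2)(j+1)e^{-2tj}\|\bar u_j\|_2^2=O(\eps/t).
\]
For fixed $\eta>0$, Lemma~\ref{lem:ls} now gives
\[
\gamma(|\delta(w)|>\eta)=O\Big(\frac{\eps}{t\log(1/\eps)}\Big)=o(\eps).
\]
Hence $(P,P')$ is flat. Finally, we use $(1-e^{-tj})^2\le tj$ and apply Lemma~\ref{lem:ls} to $|u|$ with threshold $t$. This gives
\[
W_2(P',Q)\le\|U_t\bar u-\bar u\|_2+\|\bar u-u\|_2\le\sqrt t\,\|D\bar u\|_2+\big(\E|u|^2\mathbf 1_{|u|>t}\big)^{1/2}=o(\sqrt\eps).
\]

\textbf{Step 3: a controlled pair with $KL(P_1\|P_2)=O(\eps)$ and $W_2(P_1,P_2)^2=o(\eps)$ is flat.}
Work in the coordinates of $P_1$ and apply Lemma~\ref{lem:var} to $P_2$. For every $\eta>0$, Lemma~\ref{lem:c}(c) gives
\[
(\lambda-1)^2\le2(1+2\eta)^2c(1/\lambda)+4(\lambda-1-\eta)_+^2 .
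\]
Together with \eqref{eq:tal}, Lemma~\ref{lem:key}(b) and the assumption on $W_2$, this shows that
\begin{equation}\label{eq:N}
N^2\le2\,KL(P_2\|P_1)+o(\eps).
\end{equation}

We next prove $\tau^2=o(\eps)$. In this step $t>0$ is a fixed number. Put $g=U_tf$ and $h=-\log U_t(e^{-f})$. The measure $e^{-h}\gamma$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$ with $X\sim P_2$ independent of $\xi$. Couple $X$ optimally with a standard Gaussian and use joint convexity of KL divergence. This gives
\[
\E_\gamma[e^{-h}-1+h]=KL(\gamma\|e^{-h}\gamma)\le\frac{W_2(P_2,\gamma)^2}{2(e^{2t}-1)}=o(\eps).
\]
Since $e^{-h}-1+h\ge\frac13\min(h^2,|h|)$, the function $h^*=h\mathbf 1_{|h|\le1}$ satisfies $\|h^*\|_2^2=o(\eps)$ and $\E|h-h^*|=o(\eps)$. Jensen's inequality gives $g\ge h$, so $\E|g-h|=\E f-\E h=O(\eps)$. Also $\|g\|_{1,2}^2=O(\eps)$ by \eqref{eq:second}, because $t$ is fixed. Using Lemma~\ref{lem:ls} for the first term below, we get
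\[
\|g\|_2^2\le\E\big[g^2\mathbf 1_{|g|>\eta}\big]+\|g\|_2\|h^*\|_2+\eta\,\E|g-h^*|\le o(\eps)+\eta\,O(\eps).
\]
As $\eta$ is arbitrary, $\|U_tf\|_2^2=o(\eps)$. Splitting the sum that defines $\tau^2$ at $j=1/t$ gives $\tau^2\le e^2\|U_tf\|_2^2+t\sigma^2$. Since $\sigma^2=O(\eps)$ and $t$ is arbitrary, $\tau^2=o(\eps)$.

Lemma~\ref{lem:var} implies $\sigma^2\le N^2+2CN\tau$. By \eqref{eq:N} and $(\E f)^2=O(\eps^2)$,
\[
\int p_1f^2\le2\,KL(P_2\|P_1)+o(\eps).
\]
The hypotheses are symmetric by Theorem~\ref{thm:sym}, so the same bound holds with $P_1$ and $P_2$ exchanged. Add the two bounds. The sum of the two divergences is $\int(p_1-p_2)f$, and $p_1-p_2=(p_1+p_2)\tanh(f/2)$. We obtain
\[
\int(p_1+p_2)\,f\,\big(f-2\tanh(f/2)\big)\le o(\eps).
\]
The function $y(y-2\tanh(y/2))$ is even, vanishes at $0$, and is strictly increasing in $|y|$. So the pair is flat.

By Steps 2 and 3, both $(P,P')$ and $(P',Q)$ are flat. Step 1 finishes the proof.
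\end{proof}

\begin{corollary}\label{cor:chain}
Fix $L$ and $K$, and let $P_0,\dots,P_r\in\cA_n(L,K)$. Suppose that for each $i$, one of the two KL divergences between $P_{i-1}$ and $P_i$ is at most $\eps_i$. Put $\eps=(\sum_i\sqrt{\eps_i})^2$. Then
\[
\max\{KL(P_0\|P_r),\,KL(P_r\|P_0)\}\le\eps+o(\eps)\qquad(\eps\to0),
\]
uniformly in $n$, $r$ and the distributions.
\end{corollary}

\begin{proof}
Fix $\theta\in(0,1)$ and let $\eps\le h_0^2$. Since $H^2\le KL$, Theorem~\ref{thm:small} applies to each consecutive pair and gives $H^2(P_{i-1},P_i)\le\eps_i/(2-\theta)$. The triangle inequality for $H$ gives $H^2(P_0,P_r)\le\eps/(2-\theta)$. One more application of Theorem~\ref{thm:small} bounds both divergences by $(2+\theta)\eps/(2-\theta)$.
\end{proof}

\begin{remark}
The cases $r=1$ and $r=2$ give the leading terms found for Gaussians in \cite{zhang} and \cite{xiao}. Translates of $\gamma$ along a line show that these terms cannot be improved. We do not give a rate for the $o(\eps)$ term, whereas the Gaussian suprema are known exactly.
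\end{remark}

\section{Necessity of the Smoothness Condition}\label{sec:counter}

The Schatten $p$-norm of a matrix is the $\ell^p$ norm of its singular values. The case $p=2$ is the Frobenius norm and the case $p=\infty$ is the operator norm.

\begin{theorem}\label{thm:counter}
There is an absolute constant $C_0$ with the following property. Consider either of these classes of $C_0$-bi-Lipschitz bijections:
\begin{enumerate}
\item[(a)] smooth maps whose Jacobian is $C_0$-Lipschitz in the Schatten $p$-norm, for a fixed $p\in(2,\infty]$;
\item[(b)] ReLU networks of depth at most $C_0$ whose weight matrices have operator norm at most $C_0$.
\end{enumerate}
There is a sequence of triples $P_1,P_2,P_3$, in growing dimension, of images of $\gamma$ under maps in the class such that
\[
KL(P_1\|P_2)\to0,\quad KL(P_2\|P_3)\to0,\quad KL(P_3\|P_1)\to0,\quad KL(P_1\|P_3)\to\infty .
\]
\end{theorem}

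\begin{proof}
We change many coordinates on an event that is rare under $P_1$ and much rarer under $P_2$ and $P_3$. All implied constants are absolute. Let $R\to\infty$, and write $\gamma_m$ for the standard Gaussian on $\R^m$.

Let $\rho(y)=R+\rho_0(y-R)$. Here $\rho_0$ is a fixed function that is the identity on $(-\infty,0]$, has slope in $[\frac12,1]$, and has slope $\frac12$ on $(1,\infty)$. Put $\nu=\rho_\#\gamma_1$. The log-likelihood ratio of $\nu$ and $\gamma_1$ vanishes for $y<R$ and is $O(y^2)$ for $y>R$. So both KL divergences between them tend to zero. Moreover,
\[
\nu\big((2R,\infty)\big)\le e^{-(3R-1)^2/2},\qquad \gamma_1\big((2R+1,\infty)\big)=e^{-(2+o(1))R^2}.
\]

Let $\chi:\R\to[0,1]$ be a translate of a fixed function, equal to $0$ below $2R$ and to $1$ above $2R+1$. For each large $m$ we will choose increasing bijections $g_s$ of $\R$, $0\le s\le1$, with $g_0=\id$. We will also choose a number $d$ such that $md$ is a positive power of $m$. Both KL divergences between $\gamma_1$ and $(g_s)_\#\gamma_1$ will be $O(d)$ for all $s$, and of order $d$ for $s=1$.

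Choose $m$ so that $md\asymp e^{3R^2}$, and define
\[
G(x_0,x_1,\dots,x_m)=\big(x_0,\,g_{\chi(x_0)}(x_1),\dots,g_{\chi(x_0)}(x_m)\big).
\]
Let $P_1=\gamma_{m+1}$, $P_2=\nu\otimes\gamma_m$ and $P_3=G_\#P_2$. By the chain rule for KL divergence, each of the first three divergences in the statement is at most $o(1)+O(md)\,\nu((2R,\infty))$. This tends to zero. The last divergence is at least a constant times $md\,\gamma_1((2R+1,\infty))$, which tends to infinity. It remains to choose $g_s$.

(a) Schatten norms decrease with $p$, so we may assume $2<p\le4$. Take $\rho_0$ and $\chi$ smooth, and let
\[
g_s(y)=y+sr^2\sin(y/r),\qquad r=m^{-1/p}.
\]
For $r\le\frac12$ this is a one-dimensional $(2,1)$-flow. By \eqref{eq:ent} and Theorem~\ref{thm:sym}, both divergences are of order $s^2r^2$. So we take $d=r^2$, and $md=m^{1-2/p}$.

The matrix $DG-I$ consists of the diagonal entries $\chi r\cos(x_i/r)$ and one column with entries $\chi'r^2\sin(x_i/r)$. Since $r^2\sqrt m\le1$, both $DG$ and its inverse are bounded. Now differentiate in a unit direction $h$. The diagonal part becomes $\chi'h_0r\cos(x_i/r)-\chi h_i\sin(x_i/r)$, which has Schatten $p$-norm $O(rm^{1/p}+1)=O(1)$. The column becomes $\chi''h_0r^2\sin(x_i/r)+\chi'rh_i\cos(x_i/r)$, which has length $O(1)$. These bounds survive composition with $\rho$ in the first coordinate.

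(b) Take $\rho_0(y)=y-\frac12y_+$ and $\chi(y)=(y-2R)_+-(y-2R-1)_+$. Let $\phi(y)=\frac12(y+y_+)$, whose inverse is $2y-y_+$. Put
\[
g_s(y)=\phi^{-1}(\phi(y)+sr),\qquad r=m^{-1/2}.
\]
The map $G$ applies $\phi$ to $x_1,\dots,x_m$, adds $\chi(x_0)$ times a unit vector, and then applies $\phi^{-1}$. Each stage is a bi-Lipschitz ReLU network with bounded depth and bounded operator norms, and so is $\rho$.

The maps $g_s$ and $g_s^{-1}$ move points by at most $2sr$. They have slope $1$ except on an interval adjacent to $0$. For $g_s$ this interval has length $2sr$ and the slope is $\frac12$. For $g_s^{-1}$ it has length $sr$ and the slope is $2$. Formula \eqref{eq:ent} holds for these piecewise linear maps with the same proof. It shows that both divergences are of order $sr$. So we take $d=r$, and $md=\sqrt m$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Flows Built from Neural Networks}

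Say that a smooth map between Euclidean spaces has \emph{bounds} $(L,K)$ if it satisfies the first and third conditions in \eqref{eq:flow}. An affine layer with weight matrix $W$ has bounds $(\|W\|,0)$. A coordinatewise activation $\phi$ has bounds $(\sup|\phi'|,\sup|\phi''|)$, because
\[
\sum_i\big(\phi'(x_i)-\phi'(y_i)\big)^2\le(\sup|\phi''|)^2|x-y|^2 .
\]
This covers tanh, softplus, GELU and SiLU. Rule \eqref{eq:comp} also holds for maps that are not invertible. Hence a network $F$ with such activations has bounds $(L_F,K_F)$ determined by its depth and spectral norms, whatever its width and biases. It gives the following flows.
\begin{enumerate}
\item A residual block $\id+F$ with $L_F<1$ \cite{ires} is a $((1-L_F)^{-1},K_F)$-flow.
\item An additive coupling layer $(x_1,x_2)\mapsto(x_1,x_2+F(x_1))$ \cite{nice} is a $(1+L_F,K_F)$-flow.
\item The time-one map of $\dot x=F_t(x)$ \cite{node}, where $F_t$ is smooth in $t$ and has bounds $(L_F,K_F)$, is an $(e^{L_F},K_Fe^{2L_F})$-flow. This follows from Gr\"onwall's inequality.
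\end{enumerate}
Our theorems apply to compositions of these layers and of well-conditioned linear maps. The constants are independent of the dimension and the width, but they may grow exponentially with the depth. Coupling layers with input-dependent multiplicative scales are generally not globally Lipschitz and are not covered.

\subsection{Anomaly Detection with Flow-based Models}

Let $P$ be the distribution of the training data, $\hat P$ the trained model, and $Q$ the distribution of anomalies. The argument in \cite{zhang} infers, under a Gaussian approximation, that $\hat P$ is far from $Q$ if it is close to $P$. Suppose instead that all three distributions lie in $\cP_n(L,K)$, with $KL(P\|\hat P)\le\eps$ and $KL(P\|Q)\ge M$. Theorems~\ref{thm:sym} and~\ref{thm:tri} give
\[
k:=KL(Q\|\hat P)\ge M/C-\eps .
\]
For general distributions, a large KL divergence can be caused by a small fraction of the mass. Theorem~\ref{thm:var} rules this out here. For $k>0$, let $\Omega=\{\log(q/\hat p)>k/2\}$. Chebyshev's inequality and the definition of $\Omega$ give
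\[
Q(\Omega)\ge1-C/k,\qquad \hat P(\Omega)\le e^{-k/2}.
\]
So when $k$ is large, most anomalies lie in a set that the model samples with exponentially small probability.

One conclusion needs no assumption on the data distribution $P$. If two models in $\cA_n(L,K)$ satisfy $KL(P\|\hat P_i)\le\eps$, then $H^2(\hat P_1,\hat P_2)\le4\eps$. By Theorem~\ref{thm:small}, both KL divergences between the models are at most $8\eps+o(\eps)$.

\subsection{Multi-step Policy Updates}

The Gaussian triangle inequality has been used to pass from one policy update to several in safe reinforcement learning \cite{liu}. Corollary~\ref{cor:chain} supplies the corresponding inequality for policies given by flows. At a fixed state, suppose that the action distributions stay in $\cA_n(L,K)$ and that each of $r$ updates has KL divergence at most $\eps$. Then the first and last policies are within $(1+o(1))r^2\eps$ in both directions as $r^2\eps\to0$.

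\section{Related work}

The closest results are those of Zhang \textit{et al.} \cite{zhang} and Xiao \textit{et al.} \cite{xiao}. From \cite{zhang} we take the questions, the reduction of one distribution to $\gamma$, and the comparison of $x-\log x$ at reciprocal points.

Comparisons between divergences are classical when the likelihood ratio is bounded \cite{sason}. Meckes and Meckes \cite{meckes} compare distances for log-concave distributions, with bounds that depend on the dimension. Dimension-free comparisons of KL divergence and squared Hellinger distance are known for Gaussian location mixtures with bounded means \cite{jpw,leema}. None of these hypotheses covers $\cP_n(L,K)$. For neural ODEs on a cube, Marzouk \textit{et al.} \cite{mrz} bound KL divergence by the squared $C^1$ distance between velocity fields, with a constant that depends on the dimension. Our theorems assume no closeness of the maps themselves.

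Identity \eqref{eq:llr} is the finite-dimensional form of Ramer's change of variables formula \cite{ramer}. Identity \eqref{eq:tal} underlies the transport proofs of Talagrand's inequality \cite{tal,cordero}.

The method of Lemma~\ref{lem:key} builds on Caffarelli \cite{caff} and especially on Kolesnikov \cite{kol}, who integrates the twice differentiated Monge-Amp\`ere equation against powers of second derivatives. Kolesnikov bounds $\E\|A-I\|_F^2$ by relative Fisher information. For flows, Fisher information is not controlled by KL divergence: for the map $y+r^2\sin(y/r)$, the former is of order $1$ and the latter is of order $r^2$. Spectral functions of $A$ are studied in \cite{kk}, and related estimates for symmetric three-tensors occur in stochastic localization \cite{chen}. The additional ingredients here are the divergence form \eqref{eq:hess} and its absorption through \eqref{eq:three}. Together they give a bound by KL divergence without a pointwise bound on $D^2V$.

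\section{Conclusion}\label{sec:conc}

We have shown that dimension-free approximate symmetry and the relaxed triangle inequality hold for smooth bi-Lipschitz flows whose Jacobian is Lipschitz in the Frobenius norm. With $L$ and $K$ fixed, the bounds are linear for divergences of every size, and the leading terms for small divergences agree with the Gaussian ones. Both properties fail for every weaker Schatten norm and for ReLU flows. The optimal dependence on $L$ and $K$, the rate in Theorem~\ref{thm:small}, and the case of multiplicative coupling layers are not settled here.

\appendices

\section{Proofs of Lemmas~\ref{lem:c}--\ref{lem:ls}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:c}]
Part (a) follows by expanding the trace.

For scalars, $c(\lambda)\le(\lambda-1)^2/2$ when $\lambda\ge1$. The function $c(1/\lambda)-c(\lambda)$ vanishes at $1$ and has derivative $-(1-1/\lambda)^2$. So $c(\lambda)\le c(1/\lambda)$ when $\lambda\le1$. These two facts and the formula $c(1/\lambda)=\int_1^\lambda(y-1)y^{-2}\,dy$ prove (c).

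Since $c(\lambda)+c(1/\lambda)=(\lambda-1)^2/\lambda$, we also have $c(\lambda)\le(\lambda-1)^2/(2\min(1,\lambda))$. For (b), let $z_i$ be the complex eigenvalues of $M$. Then $|z_i|\ge1/\rho$ and $c(M)=\sum_i(\operatorname{Re}z_i-1-\log|z_i|)$. Each summand is at most $c(|z_i|)\le\frac\rho2|z_i-1|^2$. Each is at least $-\frac12|z_i-1|^2$, because $\log|z|\le(|z|^2-1)/2$. Schur triangularization gives $\sum_i|z_i-1|^2\le\|M-I\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
By the change of variables formula, the left side of \eqref{eq:llr} equals $\frac12|\Theta|^2-\frac12|x|^2-\log\det D\Theta$. Expanding the square gives the right side.

Take smooth cutoffs $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. Then
\[
\E_\gamma[\zeta\dv u]=\E_\gamma\big[\zeta\langle x,u\rangle-\langle\nabla\zeta,u\rangle\big]\to\E_\gamma\langle x,u\rangle .
\]
By monotone convergence, $\dv u$ is integrable and $\E_\gamma\delta(u)=0$. Taking expectations in \eqref{eq:llr} proves \eqref{eq:ent}.
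\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
We may assume $v=\E_\mu Z^2>0$. The Gaussian logarithmic Sobolev inequality \cite{gross}, composed with the Lipschitz map, gives $\E_\mu[Z^2\log(Z^2/v)]\le2\ell^2\eps$. The integrand is at least $-v\ge-\eps$ everywhere. On $\{|Z|>\eta\}$ it is at least $Z^2\log(\eta^2/\eps)$. The claim follows.
\end{proof}

\section{Removing the Affine Factors in Theorem~\ref{thm:small}}\label{app:aff}

Let $X\sim\mu\in\cP_n(L,K)$ and let $e$ be a unit vector. The Gaussian Poincar\'e inequality gives $\Var\langle e,X\rangle\le L^2$. So $\langle e,X\rangle$ lies in some interval of length $4L$ with probability at least $3/4$.

The density of $\langle e,X\rangle$ is at most $C$. To see this, apply \eqref{eq:div} with $v=e$. It gives $\partial_eV=\delta(w)\circ S$, where $w=(DS\,e)\circ S^{-1}$ satisfies $\|w\|_{1,2}\le C$. Hence $\int|\partial_em|=\E_\gamma|\delta(w)|\le C$. The marginal density therefore has total variation at most $C$, and so it is bounded by $C$.

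Now let $P,Q\in\cA_n(L,K)$ with $H(P,Q)\le1/2$. The probabilities of any event under $P$ and $Q$ then differ by at most $1/2$. Translations can be absorbed into the flows. After a common linear map, we may therefore assume that $P\in\cP_n(L,K)$ and $Q=B_\#Q_0$, where $Q_0\in\cP_n(L,K)$ and $B$ is an invertible matrix.

Fix a unit vector $e$ and put $r=|B^\top e|$. The marginal of $P$ in direction $e$ gives mass at least $3/4$ to an interval of length $4L$. The marginal of $Q$ gives this interval mass at least $1/4$ and has density at most $C/r$. Hence $4LC/r\ge1/4$. Exchanging the roles of $P$ and $Q$ gives $4LCr\ge1/4$. So $\|B\|$ and $\|B^{-1}\|$ are both at most $16LC$, and $Q$ is controlled.

\end{document}
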